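# Counting is Enough: A Scalar Proof of Oversmoothing in Signed Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed Message Passing (SMP) gives negative weights to edges between different classes. The main theorem of Liang et al. (2024) says that SMP still oversmooths: in a multi-class block model, the gap between two class means concentrates around a geometrically decaying value. Their proof controls the whole propagation matrix through a matrix concentration inequality. We give a short, self-contained proof that controls a single vector by counting neighbors. The only probabilistic input about the graph is a scalar Chernoff bound. We recover the full concentration bound, uniformly in the depth, the number of classes and the feature dimension. We also show that the decay formula is exact for mean-field propagation but not, in general, for the random graph, and we bound its error at every density.

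## 1. Introduction

Graph Neural Networks (GNNs) update each node's embedding from those of its neighbors. Repeating this step can make different classes indistinguishable, an effect called oversmoothing. SMP has been proposed as a defense, because a negative edge pushes its endpoints apart (Bo et al., 2021; Yan et al., 2022).

Liang et al. (2024) showed that this defense fails with more than two classes, even if every sign is correct. Their result consists of a decay formula for the gap between class means (their Theorem 2.4) and a concentration bound (their Theorem B.5). Most of the work lies in the latter. Its proof decomposes the adjacency matrix into independent random matrices, computes their matrix variance, and applies an inequality of Oliveira (2009). It then combines this with degree concentration and compares the powers of two matrices.

However, the gap depends only on how the propagation matrix acts on the difference of two class indicators. Multiplying the adjacency matrix by a class indicator simply counts neighbors, up to sign. We build the proof on this observation and make three contributions:

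- **Proof:** We obtain the theorem from three elementary lemmas, each proved in a few lines. No matrix concentration result is used.
- **Strength:** We keep the original degree hypothesis. We also treat feature noise, center at the true expectation, and replace the factor $K$ for $K$ layers by a geometric sum.
- **Correction:** We identify where the printed statements fail literally, and we supply the missing error terms.

## 2. Oversmoothing of Signed Message Passing

This section fixes the model and states the results. The proofs are in the appendices.

### 2.1. Preliminaries

**Basic terminologies.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The node set $\mathcal V=[N]$ is split into $C\ge2$ classes $\mathcal V_1,\dots,\mathcal V_C$, each of size $n=N/C$. Node $i$ has label $y_i$, and $\mathbf 1_c$ is the indicator vector of $\mathcal V_c$.

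**Setup: (1) Propagation matrix and features.** We use Liang et al.'s signed version of the Contextual Stochastic Block Model (CSBM) of Deshpande et al. (2018).

**Definition 2.1** (Signed CSBM). The symmetric matrix $\mathcal A$ has independent entries on unordered pairs. If $y_i=y_j$, then $\mathcal A_{ij}=1$ with probability $p$. If $y_i\ne y_j$, then $\mathcal A_{ij}=-1$ with probability $q$. Otherwise $\mathcal A_{ij}=0$. The rows $\mathbf x_i\sim\mathcal N(\mathbf u_{y_i},\Sigma)$ of $\mathbf X$ are independent of each other and of $\mathcal A$. We put $\mathbf U=\mathbb E\mathbf X$.

Liang et al. exclude self-loops in their definition but sample them with probability $p$ in their proof. Our results hold under both conventions.

Let $\bar{\mathcal A}_{ij}=p$ if $y_i=y_j$, and $\bar{\mathcal A}_{ij}=-q$ otherwise. Assuming $p+q>0$, define
$$
\bar d=n\big(p+(C-1)q\big),\qquad \lambda=\frac{p+q}{p+(C-1)q}\in(0,1],\qquad \Lambda_K=\sum_{j=0}^{K-1}\lambda^j\le K .
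$$

**Setup: (2) Message passing.** Let $D$ be the diagonal matrix of the degrees $d_i=\sum_j|\mathcal A_{ij}|$. Set $\mathcal P=D^{-1/2}\mathcal AD^{-1/2}$, where $D^{-1/2}$ is zero at isolated nodes. The embeddings after $K\ge1$ layers are $\mathbf H^{(K)}=\mathcal P^K\mathbf X$, and $\bar{\mathbf h}^{(K)}_c$ is their average over $\mathcal V_c$. For classes $a\ne b$, the *gap* is
$$
\Delta^{(K)}=\bar{\mathbf h}^{(K)}_a-\bar{\mathbf h}^{(K)}_b .
$$

### 2.2. Decay and Concentration of the Gap

**Theoretical result.** The main theorem is as follows.

**Theorem 2.2** (Oversmoothing of SMP).

*(1) If $\mathcal P$ is replaced by the mean-field matrix $\bar{\mathcal A}/\bar d$, the expected gap is exactly $\lambda^K(\mathbf u_a-\mathbf u_b)$.*

*(2) Let $\sigma,r>0$ and $\kappa=324(r+6)/\sigma^2$, and suppose that $\bar d\ge\kappa\log N$. For the random matrix $\mathcal P$, with probability at least $1-N^{-r}-\eta$,*
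$$
\max\Big\{\big\|\Delta^{(K)}-\mathbb E\Delta^{(K)}\big\|,\ \big\|\Delta^{(K)}-\lambda^K(\mathbf u_a-\mathbf u_b)\big\|\Big\}\le 2\Lambda_K\,\sigma\sqrt{\frac{2C}{N}}\,\|\mathbf U\|. \tag{1}
$$
*Here $\eta=0$ if $\Sigma=0$, and $\eta=\sqrt2\exp\big(-\sigma^2\|\mathbf U\|^2/(4\operatorname{tr}\Sigma)\big)$ otherwise. If $\Sigma=0$, one event serves for all $K$, $a$ and $b$.*

If $C>2$ and $q>0$, then $\lambda<1$. The gap therefore decays geometrically, up to an error that stays bounded in $K$ because $\Lambda_K\le1/(1-\lambda)$.

**Relation to the original concentration bound.** Theorem B.5 of Liang et al. asserts that, for some $\kappa(\sigma,r)$, the condition $\bar d\ge\kappa\log N$ implies
$$
\|\Delta^{(K)}-\mathbb E\Delta^{(K)}\|\le2K\sigma\sqrt{2C/N}\,\|\mathbf U\|
$$
with probability $1-O(N^{-r})$. Its proof propagates $\mathbf U$ in place of $\mathbf X$, so it treats the case $\Sigma=0$. Part (2) contains that case in full. Our $\kappa$ has the same order $(r+1)/\sigma^2$ for $\sigma\le1$, with a larger numerical factor.

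Part (2) also gives the printed statement for noisy features. Fix $C$, $\Sigma$ and class means that are not all zero. Then $\|\mathbf U\|^2\ge n\max_c\|\mathbf u_c\|^2$, so $\eta$ is exponentially small in $N$. Some noise term is unavoidable, as the case $\mathbf U=0$ shows (Appendix C).

**Relation to the original decay formula.** Theorem 2.4 of Liang et al. is printed as the equality $\mathbb E\|\Delta^{(K)}\|=\lambda^K\|\mathbf u_a-\mathbf u_b\|$. Its proof iterates the mean-field recursion, which establishes part (1). For the random graph, the equality is false in general, even without noise (Appendix C). The following replacement needs no degree hypothesis. It is not used in the proof of Theorem 2.2.

**Proposition 2.3** (Expected distance at every density). *In the signed CSBM,*
$$
\Big|\,\mathbb E\|\Delta^{(K)}\|-\lambda^K\|\mathbf u_a-\mathbf u_b\|\,\Big|\le\sqrt{\frac{2C}{N}}\left(\frac{4\Lambda_K\|\mathbf U\|}{\sqrt{\bar d}}+\sqrt{\operatorname{tr}\Sigma}\right).
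$$

The quantity $\sqrt{C/N}\,\|\mathbf U\|$ is the norm of the matrix with rows $\mathbf u_1,\dots,\mathbf u_C$. Hence, for fixed $K$, $C$, $\Sigma$ and class means, the printed formula holds in the limit whenever $\bar d\to\infty$.

## 3. A Proof by Neighbor Counting

This section states the three lemmas behind Theorem 2.2.

### 3.1. Motivation: One Vector Suffices

Let $\zeta=\mathbf 1_a-\mathbf 1_b$, so that $\|\zeta\|=\sqrt{2n}$. By the symmetry of $\mathcal P$ and direct multiplication,
$$
\Delta^{(K)}=\tfrac1n\mathbf X^\top\mathcal P^K\zeta,\qquad \tfrac1n\mathbf U^\top\zeta=\mathbf u_a-\mathbf u_b,\qquad \bar{\mathcal A}\zeta=n(p+q)\zeta=\lambda\bar d\,\zeta. \tag{2}
$$
It is therefore enough that $\zeta$ be nearly an eigenvector of $\mathcal P$. We measure this by the *residual*
$$
\delta=\|\mathcal P\zeta-\lambda\zeta\|\,/\,\|\zeta\| .
$$

**Lemma 3.1** (One layer controls all layers). *For every realization of the graph, $\|\mathcal P\|\le1$ and $\|\mathcal P^K\zeta-\lambda^K\zeta\|\le\Lambda_K\delta\|\zeta\|$.*

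### 3.2. Bounding the Residual

**Core idea: Square roots of counts.** For $S\subseteq\mathcal V$, let $d_{iS}=\sum_{j\in S}|\mathcal A_{ij}|$ be the number of neighbors of $i$ in $S$, and let $\bar d_{iS}=\sum_{j\in S}|\bar{\mathcal A}_{ij}|$. Define
$$
\varepsilon=\frac1{\sqrt{\bar d}}\ \max_{i\in\mathcal V,\ S\in\{\mathcal V,\mathcal V_1,\dots,\mathcal V_C\}}\Big|\sqrt{d_{iS}}-\sqrt{\bar d_{iS}}\Big|. \tag{3}
$$
Taking square roots has two advantages.

***First***, the squared error of a count is then controlled by the count and its mean-field value. These can be summed over the nodes by double counting, so no factor of $C$ is lost.

**Lemma 3.2** (Counts control the residual). *For every realization of the graph, $\delta\le6\varepsilon$.*

***Second***, the Chernoff bound on this scale does not involve the mean. One inequality thus covers both the degrees and the class-wise counts, however small the latter are. For binomial variables it goes back to Okamoto (1959).

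**Lemma 3.3** (Square-root Chernoff bound). *Let $Y$ be a sum of independent Bernoulli variables, and let $m=\mathbb EY$. For every $t>0$, $\mathbb P(|\sqrt Y-\sqrt m|>t)\le2e^{-t^2}$.*

A union bound now makes $\varepsilon$ of order $\sqrt{(\log N)/\bar d}$, and Theorem 2.2 follows (Appendix A.4).

## 4. Related Work

**Oversmoothing analysis.** The closest works are Liang et al. (2024) and Wu et al. (2022). Wu et al. derive a mean-field decay formula and a concentration bound for unsigned graphs with two classes. The signed model, the rate $\lambda$, and the expression of the gap through $\zeta$ are taken from Liang et al. Unlike their proof, ours never bounds the distance from $\mathcal P$ to its mean in spectral norm.

**Matrix concentration.** Our comparison of $\mathcal P$ with $\mathcal A/\bar d$ in Eq. (4) is the elementary normalization step of Oliveira (2009), which Liang et al. also use. Cucuringu et al. (2020) and Robertson (2024) prove spectral-norm bounds for signed random graphs. Wang et al. (2024) and Chen et al. (2026) use spectral estimates to classify individual nodes after many unsigned layers. Our argument gives neither kind of conclusion, since it concerns only class means.

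**Neighbor counts.** Baranwal et al. (2022) use concentration of counts to analyze a small number of convolutions. Maskey et al. (2022) and Cordonnier et al. (2023) propagate sampling errors through the layers of a GNN. It is classical that exactly regular class-wise counts, that is, equitable partitions, yield class-constant eigenvectors. Timofeyev and Patania (2025) study an approximate version. Lemmas 3.1 and 3.3 are standard. Our contribution is to connect them through Lemma 3.2, which removes matrix concentration while keeping the bound uniform in $C$.

## 5. Conclusion

The oversmoothing theorem for SMP follows from one approximate eigenvector relation, and that relation follows from neighbor counts. This gives the full concentration bound by scalar arguments. The same reduction gives a valid form of the expected-distance formula at every density.

## A. Proof of the Main Theorem

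### A.1. Proof of Lemma 3.1

The matrix $\mathcal P$ is symmetric, and for every vector $\mathbf z$,
$$
|\mathbf z^\top\mathcal P\mathbf z|\le\sum_{i,j:\,\mathcal A_{ij}\ne0}\frac12\Big(\frac{z_i^2}{d_i}+\frac{z_j^2}{d_j}\Big)\le\|\mathbf z\|^2 .
$$
Hence $\|\mathcal P\|\le1$. The second claim follows from
$$
\mathcal P^K\zeta-\lambda^K\zeta=\sum_{j=0}^{K-1}\lambda^j\,\mathcal P^{K-1-j}(\mathcal P\zeta-\lambda\zeta).\qquad\square
$$

### A.2. Proof of Lemma 3.2

Since $\delta\le\|\mathcal P\|+\lambda\le2$, we may assume $\varepsilon\le1/3$. Put $T=(D/\bar d)^{1/2}$. Then $\|T-I\|\le\varepsilon$ and $\mathcal A/\bar d=T\mathcal PT$, so
$$
\|\mathcal A/\bar d-\mathcal P\|=\|(T-I)\mathcal PT+\mathcal P(T-I)\|\le\varepsilon(2+\varepsilon). \tag{4}
$$

Let $S=\mathcal V_c$. All edges from a node $i$ to $S$ have the same sign. The $i$-th entry of $(\mathcal A-\bar{\mathcal A})\mathbf 1_c$ therefore has absolute value
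$$
|d_{iS}-\bar d_{iS}|\le\varepsilon\sqrt{\bar d}\,\Big(\sqrt{d_{iS}}+\sqrt{\bar d_{iS}}\Big).
$$
Double counting gives $\sum_i d_{iS}=\sum_{j\in S}d_j\le(1+\varepsilon)^2n\bar d$ and $\sum_i\bar d_{iS}=n\bar d$. By the triangle inequality in $\mathbb R^N$,
$$
\|(\mathcal A-\bar{\mathcal A})\mathbf 1_c\|\le\varepsilon(2+\varepsilon)\,\bar d\sqrt n. \tag{5}
$$

By (2), $\mathcal P\zeta-\lambda\zeta=(\mathcal P-\mathcal A/\bar d)\zeta+(\mathcal A-\bar{\mathcal A})(\mathbf 1_a-\mathbf 1_b)/\bar d$. Thus (4) and (5) give $\delta\le(1+\sqrt2)\,\varepsilon(2+\varepsilon)\le6\varepsilon$. $\square$

### A.3. Proof of Lemma 3.3

The case $m=0$ is trivial. Otherwise, take $x>0$ and put $\theta=\sqrt{x/m}$. Independence and $1+u\le e^u$ give $\mathbb E\theta^Y\le e^{m(\theta-1)}$. By Markov's inequality and $\log\theta\ge1-1/\theta$,
$$
\mathbb P(\theta^Y\ge\theta^x)\le e^{m(\theta-1)-x(1-1/\theta)}=e^{-(\sqrt x-\sqrt m)^2}.
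$$
The choice $\sqrt x=\sqrt m+t$ bounds the upper tail. The lower tail is empty unless $t<\sqrt m$, and then the choice $\sqrt x=\sqrt m-t$ bounds it. $\square$

### A.4. Proof of Theorem 2.2

Part (1) is immediate from (2), since $\frac1n\mathbf U^\top(\bar{\mathcal A}/\bar d)^K\zeta=\lambda^K(\mathbf u_a-\mathbf u_b)$.

For part (2), put $\mathbf R=\frac1n\mathbf U^\top(\mathcal P^K\zeta-\lambda^K\zeta)$ and $\xi=\frac1n(\mathbf X-\mathbf U)^\top\mathcal P^K\zeta$. By (2) and Lemma 3.1,
$$
\Delta^{(K)}=\lambda^K(\mathbf u_a-\mathbf u_b)+\mathbf R+\xi,\qquad \|\mathbf R\|\le\Lambda_K\delta\sqrt{2/n}\,\|\mathbf U\|,\qquad\mathbb E\xi=0. \tag{6}
$$
Both norms on the left of (1) are therefore at most $\|\mathbf R\|+\mathbb E\|\mathbf R\|+\|\xi\|$.

**Graph.** Let $s$ be the maximum of $|\sqrt{d_{iS}}-\sqrt{\mathbb Ed_{iS}}|$ over the $N(C+1)\le\frac32N^2$ pairs $(i,S)$ in (3). The numbers $\mathbb Ed_{iS}$ and $\bar d_{iS}$ differ by at most $p\le1$, the contribution of a self-loop. Hence $\varepsilon\le(s+1)/\sqrt{\bar d}$.

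Put $t=\sqrt{(r+6)\log N}$. Since $N\ge2$ and $\bar d\ge\kappa\log N$, we have $2\le t\le\sigma\sqrt{\bar d}/18$. Lemma 3.3 and a union bound give
$$
\mathbb P(s>t)\le3N^2e^{-t^2}\le N^{-r},\qquad
\mathbb Es^2\le\int_0^\infty\min\{1,3N^2e^{-u}\}\,du=1+\log(3N^2)\le t^2 .
$$
Also $6(t+1)/\sqrt{\bar d}\le9t/\sqrt{\bar d}\le\sigma/2$. By Lemma 3.2, we get $\mathbb E\delta\le\sigma/2$, and $\delta\le\sigma/2$ on the event $\{s\le t\}$. On this event, for all $K$, $a$ and $b$,
$$
\|\mathbf R\|+\mathbb E\|\mathbf R\|\le\Lambda_K\sigma\sqrt{2/n}\,\|\mathbf U\|. \tag{7}
$$
This completes the proof when $\Sigma=0$.

**Feature noise.** Suppose $\Sigma\ne0$, and let $\mathbf g\sim\mathcal N(0,\Sigma)$. Given the graph, $\xi$ has the law of $\gamma\mathbf g$, where $\gamma=\|\mathcal P^K\zeta\|/n\le\sqrt{2/n}$. The variable $\|\mathbf g\|^2/\operatorname{tr}\Sigma$ is a convex combination of squared standard normals. Jensen's inequality therefore gives $\mathbb E\exp\big(\|\mathbf g\|^2/(4\operatorname{tr}\Sigma)\big)\le\sqrt2$. By Markov's inequality, $\|\xi\|\le\sigma\sqrt{2/n}\,\|\mathbf U\|$ with probability at least $1-\eta$. Adding this to (7) and using $\Lambda_K\ge1$ proves (1). $\square$

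## B. Proof of Proposition 2.3

The conditional law of $\xi$ gives $\mathbb E\|\xi\|\le\sqrt{2\operatorname{tr}\Sigma/n}$. By (6), it remains to show that $\mathbb E\delta\le4/\sqrt{\bar d}$.

For every node $i$ and set $S$,
$$
\mathbb E(d_{iS}-\bar d_{iS})^2\le\bar d_{iS}\le\bar d. \tag{8}
$$
Indeed, the variance of $d_{iS}$ is at most its mean. Omitting a self-loop lowers that mean by $p$ and adds a squared bias $p^2\le p$.

Now write
$$
\sqrt{\bar d}\,(\mathcal P\zeta-\lambda\zeta)=\mathcal P\big(\sqrt{\bar d}\,I-D^{1/2}\big)\zeta+\mathbf w,\qquad \mathbf w=D^{-1/2}\mathcal A\zeta-\lambda\sqrt{\bar d}\,\zeta .
$$
Since $|\sqrt{d_i}-\sqrt{\bar d}|\le|d_i-\bar d|/\sqrt{\bar d}$, the first term has expected squared norm at most $2n$. To bound $\mathbf w$, let $S=\mathcal V_a\cup\mathcal V_b$ and $Z=d_{iS}\le d_i$, and read $0/0$ as $0$.

**Nodes in $S$.** Here $(\mathcal A\zeta)_i=\zeta_iZ$ and $\bar d_{iS}=\lambda\bar d$. Adding and subtracting $Z/\sqrt{\bar d}$, and using $Z\le d_i$, gives
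$$
|w_i|=\Big|\frac Z{\sqrt{d_i}}-\lambda\sqrt{\bar d}\Big|\le\frac{|Z-\lambda\bar d|+|d_i-\bar d|}{\sqrt{\bar d}} .
$$
Hence $\mathbb Ew_i^2\le4$ by (8).

**Nodes outside $S$.** Given $Z$ and $d_i$, the neighbors of $i$ in $S$ form a uniformly random $Z$-element subset. So $(\mathcal A\zeta)_i$ is a sum of $Z$ draws without replacement from $n$ copies each of $+1$ and $-1$. Its conditional second moment is $Z-Z(Z-1)/(2n-1)\le Z$. Therefore
$$
\mathbb Ew_i^2\le\mathbb E[Z/d_i]\le\frac2{C-1},
$$
because the $C-1$ fractions $d_{i\mathcal V_c}/d_i$ with $c\ne y_i$ have the same law and sum to at most $1$.

Summing over the nodes gives $\mathbb E\|\mathbf w\|^2\le8n+2n=10n$. Hence $\mathbb E\delta\le(1+\sqrt5)/\sqrt{\bar d}\le4/\sqrt{\bar d}$. $\square$

## C. Why the Printed Statements Need Error Terms

Both examples have $C=2$, so $\lambda=1$.

**Feature noise.** Let $p=q=1$, $\mathbf U=0$ and $\Sigma\ne0$. Then $\bar d=N$ and $\mathcal P\zeta=\zeta$. So $\Delta^{(K)}\sim\mathcal N(0,2\Sigma/n)$ is almost surely nonzero. The right-hand sides of Theorems 2.4 and B.5 of Liang et al. both vanish, so neither statement holds here.

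**Random degrees.** Let $\Sigma=0$, $\mathbf u_1=1$, $\mathbf u_2=-1$, $0<p,q<1$ and $N\ge4$. With $a=1$ and $b=2$,
$$
\Delta^{(1)}=\tfrac1n\zeta^\top\mathcal P\zeta=\tfrac1n\sum_{i,j}|\mathcal P_{ij}|\in[0,2].
$$
With positive probability the graph is a spanning star, and then $\Delta^{(1)}=4\sqrt{N-1}/N<2$. Thus
$$
\mathbb E|\Delta^{(1)}|=|\mathbb E\Delta^{(1)}|<2=\lambda|\mathbf u_1-\mathbf u_2| .
$$
The printed equality therefore fails without noise, whether the norm is placed inside or outside the expectation.
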